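\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\numberwithin{equation}{section}
\newcommand{\E}{\mathrm{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\BF}{\mathrm{BF}}

\title{Convergence Rates for Variable Fusion and Selection\\
via a Gaussian Bound on the Likelihood}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The fusion-pMOM prior is a nonlocal slab distribution for Bayesian linear
regression that removes irrelevant covariates and merges adjacent coefficients.
Miyake, Okazaki and Kawano derived convergence rates for the resulting
model-averaged posterior mean by locating the posterior modes and expanding
around them. In this study, we give a short, self-contained proof of their
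theorems that uses neither modes nor Laplace expansions. After a classical change
of parameters, one Gaussian function bounds the likelihood on the whole parameter
space, and the rates follow by rescaling one integral. The proof also gives a
stronger conclusion. The posterior mean of every zero coefficient and of every
zero adjacent difference is $O_p(n^{-2})$, whereas the earlier bounds were
$O_p(n^{-2})$, $O_p(n^{-11/6})$ or $O_p(n^{-7/4})$, depending on the neighboring
coefficients.
\end{abstract}

\section{Introduction}

In fields such as spectroscopy and genomics, covariates come in a natural order.
Many of them have no effect on the response, and those that do often act in runs
of neighbors with a common effect. A linear regression model for such data should
be able to set a coefficient to zero, which is variable selection, and to set
adjacent coefficients equal, which is variable fusion.

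On the frequentist side, the fused lasso \citep{tibshirani} pursues both aims by
penalizing the coefficients and their successive differences. On the Bayesian
side, \citet{kyung} expressed the same penalties as shrinkage priors. Another
Bayesian route is to regard each pattern of zeros and ties as a model and to
apply Bayesian model averaging (BMA).

The accuracy of BMA depends on how quickly redundant models lose posterior
probability. \citet{johnson} showed that nonlocal priors, whose densities vanish
on submodels, accelerate this loss. For variable selection with the product
moment (pMOM) prior, \citet{rossell} obtained the rate $O_p(n^{-2})$ for the
posterior mean of a zero coefficient. \citet{miyake} introduced the fusion-pMOM
prior, which also vanishes where adjacent coefficients coincide. Their main
result, Theorem~1 of that paper, states that the posterior mean of a nonzero
coefficient has error $O_p(n^{-1/2})$, and that the posterior mean of a zero
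coefficient is
\begin{align}
O_p(n^{-2}),\qquad O_p(n^{-11/6})\qquad\text{or}\qquad O_p(n^{-7/4})
\label{eq:old}
\end{align}
according as none, one or both of the two neighboring true differences vanish.
Their Theorem~2 gives the same rates for the adjacent differences.

The proof of \citet{miyake} follows the plan of \citet{rossell}. The zeros of the
prior cut the parameter space into regions, each with its own posterior mode. One
finds the convergence rates of the modes, adds up Laplace approximations to
obtain the Bayes factors, and evaluates the posterior mean within each model by
an expansion involving third derivatives. These steps are delicate because the
modes of a redundant model approach the singularities of the log-prior, and they
produce the case distinction in \eqref{eq:old}.

In this study, we remove all three steps. The contribution of a model to BMA is
the product of its posterior probability and a conditional posterior mean, and
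the marginal likelihood of that model cancels in the product. It is therefore
enough to bound one integral from above and the marginal likelihood of the true
model from below. Neither bound requires differentiating the prior.

The ingredients have earlier sources. Bounding the numerator and the denominator
of a posterior separately is standard in Bayesian asymptotics
\citep{schwartz,ibragimov,ghosal}. That the order of vanishing of the prior
governs the Bayes factor is the idea of \citet{johnson}; see also
\citet{consonni}. Our change of parameters is the one used by \citet{olsen} and
\citet{stadler} to make a Gaussian log-likelihood concave. By combining them, we
make three contributions:
\begin{enumerate}
\item We prove Theorems~1 and~2 of \citet{miyake}, together with their Bayes
factor rates, from a single estimate. No result on posterior asymptotics is
invoked.
\item We replace all three rates in \eqref{eq:old} by $O_p(n^{-2})$, even with
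the absolute value inside the posterior expectation.
\item We give explicit conditions for these results, which cover every inverse
gamma prior on the error variance.
\end{enumerate}

Section~\ref{sec:prelim} recalls the model and the prior.
Section~\ref{sec:method} presents the change of parameters and the two bounds on
which the argument rests. Section~\ref{sec:theory} states the convergence rates,
and Section~\ref{sec:conclusion} concludes. Complete proofs are in the appendices.

\section{Preliminaries}
\label{sec:prelim}

This section restates the setting of \citet{miyake} in terms of linear subspaces.
Section~\ref{sub:model} gives the regression model, Section~\ref{sub:bma} the
model space, and Section~\ref{sub:slab} the slab distribution.

\subsection{Model Setting and Notation}
\label{sub:model}

We observe
\begin{align}
\bm y=\bm X\bm\theta^*+\bm\varepsilon,\qquad
\bm\varepsilon\sim\mathrm N_n(\bm 0,\sigma^{*2}\bm I_n),
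\end{align}
where the $n\times p$ matrix $\bm X$ is deterministic or independent of
$\bm\varepsilon$. The likelihood is
$\mathrm N_n(\bm y\mid\bm X\bm\theta,\sigma^2\bm I_n)$. Put
$\Delta_j=\theta_j-\theta_{j-1}$, and let
\[
\mathcal F=\{\theta_1,\dots,\theta_p,\Delta_2,\dots,\Delta_p\},
\]
regarded as a family of linear forms on $\R^p$. Norms are Euclidean. Integrals
over a subspace are taken with respect to its Euclidean volume, which for
$\{\bm 0\}$ means the unit point mass. The letter $C$ denotes a positive constant
that does not depend on $n$ or the data and may change from line to line.

\subsection{BMA and Spike-and-Slab Priors}
\label{sub:bma}

The indicator vector of $\bm\theta\in\R^p$ has $j$th entry $0$ if $\theta_j=0$,
entry $1$ if $j\ge2$ and $\theta_j=\theta_{j-1}\ne0$, and entry $-1$ otherwise.
The models $\bm\delta_1,\dots,\bm\delta_K$ are the indicator vectors that can
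occur. Under $\bm\delta_k$, the Dirac spikes confine $\bm\theta$ to the subspace
\begin{align}
V_k=\{\bm\theta:\ \theta_j=0\text{ if }\delta_{kj}=0,\quad
\Delta_j=0\text{ if }\delta_{kj}=1\},\qquad p_k=\dim V_k.
\end{align}
A generic point of $V_k$ has indicator vector $\bm\delta_k$, so different models
have different subspaces.

The true model $\bm\delta_t$ is the indicator vector of $\bm\theta^*$.
Equivalently,
\begin{align}
V_t=\{\bm\theta:\ f(\bm\theta)=0\text{ for every }f\in\mathcal F
\text{ with }f(\bm\theta^*)=0\}.
\label{eq:Vt}
\end{align}
Since each $V_k$ is defined by forms in $\mathcal F$, we have $\bm\theta^*\in V_k$
if and only if $V_t\subset V_k$. In this case we write
$\bm\delta_t\subset\bm\delta_k$, and then $p_k>p_t$ unless $k=t$.

Let $m_k(\bm y)$ be the marginal likelihood of $\bm\delta_k$, and let
$\BF_{kt}=m_k(\bm y)/m_t(\bm y)$. Posterior expectations under BMA satisfy
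\begin{align}
\E(\,\cdot\mid\bm y)=\sum_{k=1}^K\E(\,\cdot\mid\bm\delta_k,\bm y)
P(\bm\delta_k\mid\bm y),\qquad
P(\bm\delta_k\mid\bm y)\le\frac{P(\bm\delta_k)}{P(\bm\delta_t)}\,\BF_{kt}.
\label{eq:bma}
\end{align}

\subsection{Nonlocal Prior for Variable Fusion}
\label{sub:slab}

A \emph{block} of $\bm\delta_k$ consists of an index with entry $-1$ and the
possibly empty run of indices with entry $1$ that follows it. A vector in $V_k$
is constant on each block and zero elsewhere. Its block values
$\beta_1,\dots,\beta_{p_k}$, read from left to right, are linear coordinates on
$V_k$. Let $\Lambda_k$ be the set of $l$ such that block $l$ begins immediately
after block $l-1$ ends. Define a probability density on $V_k$ by
\begin{align}
q_k=C_k\Bigl\{\prod_{l=1}^{p_k}\beta_l^2\Bigr\}
\Bigl\{\prod_{l\in\Lambda_k}(\beta_l-\beta_{l-1})^2\Bigr\}
\exp\Bigl(-\frac12\sum_{l=1}^{p_k}\beta_l^2\Bigr).
\label{eq:q}
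\end{align}
We call the linear forms that are squared inside the braces the \emph{factors} of
$q_k$. The fusion-pMOM prior is
\begin{align}
p(\bm\theta\mid\bm\delta_k,\sigma^2)=\sigma^{-p_k}q_k(\bm\theta/\sigma),
\qquad\bm\theta\in V_k.
\label{eq:slab}
\end{align}
Collecting the powers of $\sigma$ gives Equation~(3.11) of \citet{miyake}. Under
every model, $\sigma^2$ has prior density $\pi$.

The following conditions are in force from now on:
\begin{itemize}
\item[C1.] The quantities $p$, $\bm\theta^*$, $\sigma^*>0$ and
$P(\bm\delta_k)>0$ do not depend on $n$.
\item[C2.] With probability tending to one, the eigenvalues of
$\bm X^\top\bm X/n$ lie in a fixed compact subset of $(0,\infty)$.
\item[C3.] The density $\pi$ is fixed and bounded, and it is continuous and
positive at $\sigma^{*2}$.
\end{itemize}
They hold under the assumptions of \citet{miyake}. Condition~C1 follows from
their Condition~B, their fixed $p$ and their uniform prior on the models. The
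conditions of \citet{walker}, which they impose, require the information per
observation to be finite and positive definite in the limit. Its
$\bm\theta$-block is $\bm X^\top\bm X/(n\sigma^{*2})$, which gives C2. Their
inverse gamma prior satisfies C3 for all values of its hyperparameters. Their
Condition~A will not be needed separately.

\section{Proposed Method}
\label{sec:method}

In this section, we pass to parameters in which the prior is a product and the
likelihood has a global Gaussian bound. We may assume that $\sigma^*=1$. Indeed,
dividing $\bm y$, $\bm\theta$ and $\sigma$ by $\sigma^*$ preserves the form of
the likelihood, the prior \eqref{eq:slab} and Conditions C1--C3.

\subsection{Standardized Parameters and their Prior Distribution}

Set
\begin{align}
\bm\eta=\frac{\bm\theta}{\sigma},\qquad\rho=\frac1\sigma,\qquad
\bm h=\begin{pmatrix}\bm\eta-\bm\theta^*\\ \rho-1\end{pmatrix},
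\end{align}
so that $\bm h=\bm 0$ is the true parameter. By \eqref{eq:slab}, $\bm\eta$ and
$\rho$ are a priori independent under $\bm\delta_k$. The former has density $q_k$
on $V_k$, and the latter has density $w(\rho)=2\rho^{-3}\pi(\rho^{-2})$. Since
$\pi$ is bounded and
$\rho(\bm\theta-\bm\theta^*)=(\bm\eta-\bm\theta^*)-(\rho-1)\bm\theta^*$, we have
\begin{align}
w(\rho)\le C\rho^{-3},\qquad
\|\bm\theta-\bm\theta^*\|\le C\rho^{-1}\|\bm h\|.
\label{eq:powers}
\end{align}

\subsection{Bounds for the Likelihood and the Slab Prior}

The likelihood divided by its value at the true parameter is
\begin{align}
L(\bm\eta,\rho)=\rho^n\exp\Bigl(-\frac12\|\rho\bm y-\bm X\bm\eta\|^2
+\frac12\|\bm\varepsilon\|^2\Bigr).
\label{eq:L}
\end{align}
Its logarithm is quadratic apart from the term $n\log\rho$, and
$\log\rho\le\rho-1$. This leads to the first bound, which also absorbs the
negative powers of $\rho$ in \eqref{eq:powers}.

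\begin{proposition}[Gaussian bound on the likelihood]
\label{prop:lik}
Fix $s\ge0$. There are a constant $c>0$ and random variables $M_n=O_p(1)$ such
that, with probability tending to one,
\begin{align}
\rho^{-s}L(\bm\eta,\rho)&\le e^{M_n}e^{-cn\|\bm h\|^2}
&&\text{for all }\bm\eta\in\R^p,\ \rho>0,\label{eq:upper}\\
L(\bm\eta,\rho)&\ge e^{-M_n}
&&\text{whenever }\|\bm h\|\le n^{-1/2}.\label{eq:lower}
\end{align}
\end{proposition}

The second bound says that each redundant dimension costs the slab two powers of
the distance to the truth. It is the only place where nonlocality enters.

\begin{proposition}[Order of vanishing of the slab]
\label{prop:slab}
We have $q_t(\bm\theta^*)>0$. If $\bm\delta_t\subset\bm\delta_k$, then
\begin{align}
q_k(\bm\eta)\le C\|\bm\eta-\bm\theta^*\|^{2(p_k-p_t)}
\qquad\text{for all }\bm\eta\in V_k.
\label{eq:vanish}
\end{align}
\end{proposition}

\noindent Both propositions are proved in Appendix~\ref{app:bounds}.

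\section{Theoretical Properties}
\label{sec:theory}

In this section, we turn the two bounds into convergence rates. The proofs are in
Appendix~\ref{app:theory}. We begin with the contribution of one model to BMA,
estimated as a whole.

\begin{proposition}[Contribution of a single model]
\label{prop:model}
For $r\in\{0,1\}$,
\begin{align}
\BF_{kt}\,\E\bigl(\|\bm\theta-\bm\theta^*\|^r\mid\bm\delta_k,\bm y\bigr)=
\begin{cases}
O_p\bigl(n^{-\{3(p_k-p_t)+r\}/2}\bigr)&\text{if }\bm\delta_t\subset\bm\delta_k,\\[2pt]
O_p(e^{-\gamma n})\text{ for some }\gamma>0&\text{otherwise.}
\end{cases}
\label{eq:model}
\end{align}
\end{proposition}

The case $r=0$ is the Bayes factor rate in Proposition~3 of \citet{miyake}. The
case $r=1$, summed over the models, gives the main result.

\begin{theorem}[Convergence rate of the posterior mean]
\label{thm:main}
Assume Conditions C1--C3. Let $f\in\mathcal F$ be any coefficient $\theta_i$ or
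any adjacent difference $\Delta_j$. Then
\begin{align}
\E\bigl(f(\bm\theta)\mid\bm y\bigr)=f(\bm\theta^*)+O_p(n^{-1/2}),
\label{eq:main1}
\end{align}
and moreover
\begin{align}
f(\bm\theta^*)=0\ \Longrightarrow\
\bigl|\E\bigl(f(\bm\theta)\mid\bm y\bigr)\bigr|
\le\E\bigl(|f(\bm\theta)|\mid\bm y\bigr)=O_p(n^{-2}).
\label{eq:main2}
\end{align}
\end{theorem}

Since $n^{-2}\le n^{-11/6}\le n^{-7/4}$, the choices $f=\theta_i$ and $f=\Delta_j$
give every case of Theorems~1 and~2 of \citet{miyake}, respectively. Those
authors noted that their rates are only upper bounds, and left open whether
fusion slows the shrinkage of zero coefficients. By \eqref{eq:main2}, the rate
$O_p(n^{-2})$ known for the pMOM prior is retained whatever the neighboring
coefficients are.

Theorem~\ref{thm:main} completes the treatment of the regression model. Finally,
we record that the argument extends to other regular likelihoods. Let
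$\ell_n(\bm z)$ be a log-likelihood in $\bm z=(\bm\theta,\sigma^2)$ with the
following two properties, which are the usual consequences of the conditions of
\citet{walker}:
\begin{itemize}
\item[W1.] The function $\ell_n$ is twice differentiable on a fixed ball around
$\bm z^*$, and $\nabla\ell_n(\bm z^*)=O_p(\sqrt n)$. With probability tending to
one, the eigenvalues of $-\nabla^2\ell_n/n$ lie in a fixed compact subset of
$(0,\infty)$ throughout this ball.
\item[W2.] For each ball $U$ around $\bm z^*$ there is $\gamma>0$ such that
$\sup_{\bm z\notin U}\ell_n(\bm z)\le\ell_n(\bm z^*)-\gamma n$ with probability
tending to one.
\end{itemize}

\begin{proposition}[General regular likelihoods]
\label{prop:general}
Assume C1, C3, W1 and W2, and suppose that $\sigma$ has a finite prior mean. Then
\eqref{eq:model}, \eqref{eq:main1} and \eqref{eq:main2} hold for the likelihood
$e^{\ell_n}$.
\end{proposition}

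\section{Conclusion}
\label{sec:conclusion}

We derived the convergence rates of BMA under the fusion-pMOM prior from a
Gaussian bound on the likelihood and a count of the prior factors that vanish at
the truth. Coefficients and adjacent differences are handled together, and all
zero values are estimated at the rate $O_p(n^{-2})$.

As in the original theorems, $p$ is fixed. Our constants depend on $p$ and on the
smallest nonzero coefficient or difference of $\bm\theta^*$. Tracking this
dependence would be the first step toward a theory in which $p$ grows with $n$.

\appendix

\section{Proofs of the Two Bounds}
\label{app:bounds}

\subsection{Proof of Proposition~\ref{prop:lik}}

\begin{proof}
Let $\bm W=(\bm X,-\bm y)$. Then
$\rho\bm y-\bm X\bm\eta=\bm\varepsilon-\bm W\bm h$, so \eqref{eq:L} gives the
identity
\begin{align}
\log(\rho^{-s}L)=(n-s)(\log\rho-\rho+1)+\bm g_s^\top\bm h-\frac12\|\bm W\bm h\|^2,
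\quad
\bm g_s=\begin{pmatrix}\bm X^\top\bm\varepsilon\\
n-s-\bm y^\top\bm\varepsilon\end{pmatrix}.
\label{eq:identity}
\end{align}
Given $\bm X$, the mean of $\|\bm X^\top\bm\varepsilon\|^2$ is
$\operatorname{tr}(\bm X^\top\bm X)=O_p(n)$, and
$\|\bm\varepsilon\|^2\sim\chi^2_n$. Hence\footnote{Nothing else about the errors
is used. In particular, the data may be centered, as in \citet{miyake}. For
centered covariates, centering $\bm\varepsilon$ leaves $\bm X^\top\bm\varepsilon$
unchanged and alters $\|\bm\varepsilon\|^2$ by $O_p(1)$.}
\[
\bm X^\top\bm\varepsilon=O_p(\sqrt n),\qquad
\|\bm\varepsilon\|^2=n+O_p(\sqrt n).
\]
These estimates show that $\bm g_s=O_p(\sqrt n)$ and that
\[
n^{-1}(\bm X,\bm\varepsilon)^\top(\bm X,\bm\varepsilon)
=\operatorname{diag}(\bm X^\top\bm X/n,\,1)+o_p(1).
\]
Now $\bm W=(\bm X,-\bm X\bm\theta^*-\bm\varepsilon)$ is $(\bm X,\bm\varepsilon)$
times a fixed invertible matrix. By C2, there is therefore $c>0$ such that, with
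probability tending to one,
\[
4cn\|\bm h\|^2\le\|\bm W\bm h\|^2\le Cn\|\bm h\|^2\qquad\text{for all }\bm h.
\]
We work on this event and take $n\ge\max(s,4)$.

The first term on the right of \eqref{eq:identity} is at most zero, and
$\bm g_s^\top\bm h\le\|\bm g_s\|^2/(4cn)+cn\|\bm h\|^2$. Thus
\[
\log(\rho^{-s}L)\le\frac{\|\bm g_s\|^2}{4cn}-cn\|\bm h\|^2.
\]
If $\|\bm h\|\le n^{-1/2}$, then $|\rho-1|\le1/2$, and so
$\log\rho-\rho+1\ge-(\rho-1)^2\ge-1/n$. In this case \eqref{eq:identity} with
$s=0$ gives
\[
\log L\ge-\bigl(1+\|\bm g_0\|/\sqrt n+C\bigr).
\]
Take $M_n$ to be the larger of $\|\bm g_s\|^2/(4cn)$ and
$1+\|\bm g_0\|/\sqrt n+C$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:slab}}

\begin{proof}
By the definition of $\bm\delta_t$, the block values of $\bm\theta^*$ are nonzero
and blocks that touch have different values. Hence $q_t(\bm\theta^*)>0$.

Let $\bm\delta_t\subset\bm\delta_k$. On $V_k$, each form in $\mathcal F$ is, up
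to sign, zero, a block value, or the difference of the values of two touching
blocks. In other words, it is zero or a factor of $q_k$ up to sign. By
\eqref{eq:Vt}, $V_t$ is thus cut out of $V_k$ by factors of $q_k$ that vanish at
$\bm\theta^*$. Its codimension in $V_k$ is $p_k-p_t$, so there are at least
$p_k-p_t$ such factors. Each of them satisfies
\[
f(\bm\eta)^2=f(\bm\eta-\bm\theta^*)^2\le C\|\bm\eta-\bm\theta^*\|^2.
\]
After $p_k-p_t$ of these squares are taken out of \eqref{eq:q}, what remains is a
polynomial times a Gaussian function, which is bounded. This proves
\eqref{eq:vanish}.
\end{proof}

\section{Proofs of the Theoretical Properties}
\label{app:theory}

\subsection{Proof of Proposition~\ref{prop:model}}

\begin{proof}
The left side of \eqref{eq:model} equals $I_k(r)/I_t(0)$, where
\[
I_k(r)=\int_{V_k}\int_0^\infty\|\bm\theta-\bm\theta^*\|^r\,L(\bm\eta,\rho)\,
q_k(\bm\eta)\,w(\rho)\,d\rho\,d\bm\eta,\qquad\bm\theta=\bm\eta/\rho.
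\]
We work on the event of Proposition~\ref{prop:lik} with $s=r+3$.

For the denominator, integrate only over the ball $\|\bm h\|\le n^{-1/2}$ in the
$(p_t+1)$-dimensional space $V_t\times\R$. The function $q_t(\bm\eta)w(\rho)$ is
continuous and positive at its center, so \eqref{eq:lower} gives, for large $n$,
\begin{align}
I_t(0)\ge C^{-1}e^{-M_n}n^{-(p_t+1)/2}.
\label{eq:den}
\end{align}
For the numerator, \eqref{eq:powers} and \eqref{eq:upper} give
\begin{align}
I_k(r)\le Ce^{M_n}\int_{V_k}\int_{\R}\|\bm h\|^r\,q_k(\bm\eta)\,
e^{-cn\|\bm h\|^2}\,d\rho\,d\bm\eta.
\label{eq:num}
\end{align}

If $\bm\delta_t\subset\bm\delta_k$, then $\bm h$ ranges over a linear space of
dimension $p_k+1$. By \eqref{eq:vanish} and the substitution
$\bm h=\bm u/\sqrt n$, the integral in \eqref{eq:num} is at most
\[
C\int_{\R^{p_k+1}}\|\bm h\|^{r+2(p_k-p_t)}e^{-cn\|\bm h\|^2}\,d\bm h
=O\bigl(n^{-\{p_k+1+r+2(p_k-p_t)\}/2}\bigr).
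\]
Dividing by \eqref{eq:den} and using $e^{2M_n}=O_p(1)$ proves the first case.

Otherwise, $\|\bm h\|\ge d:=\operatorname{dist}(\bm\theta^*,V_k)>0$ on the domain
of integration, so $e^{-cn\|\bm h\|^2}\le e^{-c(n-1)d^2}e^{-c\|\bm h\|^2}$. As
$q_k$ is bounded, the integral in \eqref{eq:num} is $O(e^{-cd^2n})$. Dividing by
\eqref{eq:den} proves the second case with $\gamma=cd^2/2$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

\begin{proof}
Expand $\E(|f(\bm\theta)-f(\bm\theta^*)|\mid\bm y)$ as the finite sum in
\eqref{eq:bma}. Since
$|f(\bm\theta)-f(\bm\theta^*)|\le\sqrt2\,\|\bm\theta-\bm\theta^*\|$, its $k$th
term is at most a constant times the left side of \eqref{eq:model} with $r=1$.
The term $k=t$ is therefore $O_p(n^{-1/2})$. Every other term is $O_p(n^{-2})$,
because either $\bm\delta_t\subset\bm\delta_k$ with $p_k-p_t\ge1$, or the term is
exponentially small. This gives \eqref{eq:main1}.

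If $f(\bm\theta^*)=0$, then $f$ vanishes on $V_t$ by \eqref{eq:Vt}. The term
$k=t$ is then zero, which gives \eqref{eq:main2}.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:general}}

\begin{proof}
Measuring $\bm\theta$ and $\sigma$ in units of $\sigma^*$, we may again take
$\sigma^*=1$. Put $L=e^{\ell_n(\bm z)-\ell_n(\bm z^*)}$,
$\bm u=\bm z-\bm z^*$ and $\bm g=\nabla\ell_n(\bm z^*)$. Let
$U\subset\R^p\times(0,\infty)$ be a closed ball around $\bm z^*$ on which W1
holds. By Taylor's theorem, there are constants $a,b>0$ such that, with
probability tending to one,
\[
\bm g^\top\bm u-bn\|\bm u\|^2\le\log L\le\bm g^\top\bm u-2an\|\bm u\|^2
\le\frac{\|\bm g\|^2}{4an}-an\|\bm u\|^2\qquad\text{on }U.
\]
The map $\bm z\mapsto(\bm\eta,\rho)$ is a diffeomorphism and $U$ is compact.
Hence, on $U$, each of $\|\bm u\|$ and $\|\bm h\|$ is at most a constant times
the other, and $\rho^{-1}$ is bounded. It follows that \eqref{eq:lower} holds,
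and that \eqref{eq:upper} holds on $U$.

The proof of Proposition~\ref{prop:model} now gives \eqref{eq:den} and the same
upper bounds for the part of $I_k(r)$ over $U$. By W2, with probability tending
to one the remaining part is at most $e^{-\gamma n}$ times the prior mean of
$\|\bm\theta-\bm\theta^*\|^r$. This mean is finite for $r\in\{0,1\}$, since
$\bm\theta=\sigma\bm\eta$ with $\sigma$ and $\bm\eta$ independent and integrable.
Thus \eqref{eq:model} holds, and the proof of Theorem~\ref{thm:main} applies
unchanged.
\end{proof}

\end{document}
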